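# A Short Proof of the Time-Uniform Rate Frontier for Stochastic Gradient Descent on Smooth Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the time-uniform convergence of stochastic gradient descent (SGD) on smooth convex objectives with sub-Gaussian noise. Let $h(n)=o(\sqrt n)$ be positive and eventually nondecreasing. Li, Chen and Wang showed that some deterministic schedule attains error $\mathcal O(h(n)/\sqrt n)$ at all times, with high probability and uniformly over the problem class, exactly when
$$\sum_{j=1}^\infty \frac1{h(2^j)^2}<\infty .$$
We give a short, self-contained proof of both directions. Sufficiency rests on two one-step inequalities, which turn an exponentiated Moreau envelope into a supermartingale. Necessity rests on one-dimensional quadratics and Hardy's inequality. The necessity argument never uses time-uniformity, so the same series also governs guarantees required only at each horizon separately.

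## 1 Introduction

Stochastic gradient descent [15] minimizes a function $f$ through the recursion
$$x_{t+1}=x_t-\eta_tG(x_t,\xi_t),\tag{1}$$
where $G(x_t,\xi_t)$ is a noisy gradient. A run is often stopped at a time chosen from the data. A guarantee that covers every such choice has the form
$$\mathbb P\bigl(f(x_n)-f^*\le b_\alpha(n),\ \forall n\ge1\bigr)\ge1-\alpha .\tag{2}$$
Li, Chen and Wang [9] determined which boundaries of order $h(n)/\sqrt n$ are possible in (2) for smooth convex objectives. This paper gives a simpler proof of their theorem.

### 1.1 Contributions

**Theorem 1.1 (Li, Chen and Wang; informal).** *Let $h(n)=o(\sqrt n)$ be positive and eventually nondecreasing. One deterministic schedule achieves (2) with $b_\alpha(n)=\mathcal O(h(n)/\sqrt n)$, for every $\alpha$ and over the whole smooth convex class, if and only if $\sum_j h(2^j)^{-2}<\infty$.*

We prove the formal statement, Theorem 2.2, under the hypotheses of [9]. The constant is dimension-free and, as in their proof, logarithmic in $1/\alpha$. Beyond elementary inequalities, the only result we quote is Ville's maximal inequality.

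- **Sufficiency.** The proof in [9] uses barycentric weights, four supermartingales, a stopping-time argument, and a handoff between dyadic epochs with two comparators per epoch. We use one inequality for the gradient step and one for the noise step. The same pair gives both the last-iterate bound and the radius bound.
- **Necessity.** The proof in [9] uses quartic-flat objectives, a limiting argument, Gaussian anti-concentration over greedily chosen blocks, and a Riccati-type comparison. We replace these by a computation on quadratics and one application of Hardy's inequality.

The second simplification also strengthens the result. Summability is already forced when one schedule must meet the bound at each $n$ separately.

### 1.2 Related works

The closest work is [9], which contains the only other proof of Theorem 1.1 that we know. We keep its stepsize scale and its plan of combining a global radius bound with a local estimate that is additive in $\log n$ and $\log(1/\delta)$. Our Lemma 4.2 is essentially its Lemmas 4.3 and 4.4, proved directly on quadratics. The proof of its Lemma 4.8 contains a dyadic estimate of Hardy type. Our new step is to normalize the stepsizes before applying Hardy's inequality, which makes the block analysis unnecessary.

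Last-iterate bounds for convex SGD were obtained by Shamir and Zhang [16] in expectation and by Harvey et al. [5] with high probability. Zamani and Glineur [18] introduced a moving comparator, which Liu and Zhou [11] carried over to stochastic methods. For Lipschitz objectives, Kornowski and Shamir [7] showed that an unknown horizon costs a power of $\log n$.

The Moreau envelope is an established potential for stochastic methods; see Davis and Drusvyatskiy [2]. Grimmer and Shen [3, Section 2.1] interpret their exact analysis of SGD through an envelope whose parameter is proportional to the remaining stepsize sum. Condat and Richtárik [1] make this envelope the potential itself. The envelope inequality in our Lemma 3.1 is a weaker form of their Lemma 3.2, and we prove it in a few lines with the comparator of [18]. Those two analyses bound the expected error. What we add is an exponential version of the potential. Ou, Paudice and Wang [12] use a time-varying envelope for almost sure rates under second-moment assumptions, where the optimal exponents differ.

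The moment generating function bound in Appendix B.2 is standard; see [8]. Absorbing the variance of the noise into time-varying weights is an idea of Liu et al. [10]. The process in Lemma 3.4 is modeled on the normal-mixture martingale used for confidence sequences [14, 6].

### 1.3 Technical overview

For sufficiency, let $F_\lambda$ be the Moreau envelope of $f-f^*$, normalized as in (6). A gradient step of size $\eta$ lets us lower $\lambda$ by $2\eta$ at no cost. The noise can be absorbed, in exponential moment, by raising $\lambda$ by $\eta$. The parameter therefore falls by $\eta$ per iteration. Between times $n/2$ and $n$, it moves from a large value, where $F_\lambda$ is small on bounded sets, to $1/L$, where $F_\lambda$ is comparable to $f-f^*$.

For necessity, let $S_n$ and $Q_n$ be the sums of the first $n$ stepsizes and of their squares. Quadratics force an error of order $(1+Q_n)/(1+S_n)$. The stepsizes need not be square-summable, but the normalized stepsizes $\eta_t/(1+Q_{t+1})$ always are. By Hardy's inequality, so are their running averages, and this yields the series condition.

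## 2 Preliminaries

We work with the problem class of [9].

**Definition 2.1.** For $L,R,\sigma>0$, an instance $\mathcal P\in\mathfrak P=\mathfrak P_{\rm cvx}(L,R,\sigma)$ consists of:

1. a separable real Hilbert space $\mathcal H$;
2. a convex differentiable $f:\mathcal H\to\mathbb R$ with $L$-Lipschitz gradient, a minimizer $x^*$, and minimum value $f^*$;
3. a starting point with $\|x_0-x^*\|\le R$;
4. an oracle driven by independent seeds $\xi_t$. Write $\mathcal F_t=\sigma(\xi_0,\dots,\xi_{t-1})$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For every $\mathcal F_t$-measurable query $x_t$, the noise $Z_t=G(x_t,\xi_t)-\nabla f(x_t)$ is $\mathcal F_{t+1}$-measurable, and almost surely
$$\mathbb E_tZ_t=0,\qquad \mathbb E_t\exp\bigl(\|Z_t\|^2/\sigma^2\bigr)\le \mathrm e .$$

A *schedule* is a deterministic nonnegative sequence $\eta=(\eta_t)_{t\ge0}$. We write $\mathbb P^\eta_{\mathcal P}$ for the law of (1), and
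$$\Delta_n=f(x_n)-f^*,\qquad S_n=\sum_{t<n}\eta_t,\qquad Q_n=\sum_{t<n}\eta_t^2 .$$
Let $\mathcal H_0$ be the set of eventually nondecreasing $h:\mathbb N_+\to(0,\infty)$ with $h(n)=o(\sqrt n)$.

**Theorem 2.2 (Reciprocal-square frontier; formal).** *Fix $L,R,\sigma>0$ and $h\in\mathcal H_0$. The following are equivalent.*

*(i) There is a schedule $\eta$, depending only on $h,L,R,\sigma$, such that for every $\alpha\in(0,1)$ some $C=C_{h,\alpha,L,R,\sigma}<\infty$ satisfies*
$$\inf_{\mathcal P\in\mathfrak P}\mathbb P^\eta_{\mathcal P}\Bigl(\Delta_n\le C\min\Bigl\{1,\frac{h(n)}{\sqrt n}\Bigr\},\ \forall n\ge1\Bigr)\ge1-\alpha .$$

*(ii) $\sum_{j\ge1}h(2^j)^{-2}<\infty$.*

*(iii) There are $\alpha\in(0,1)$, $C<\infty$ and a schedule $\eta$ such that*
$$\inf_{n\ge1}\ \inf_{\mathcal P\in\mathfrak P}\mathbb P^\eta_{\mathcal P}\Bigl(\Delta_n\le C\,\frac{h(n)}{\sqrt n}\Bigr)\ge1-\alpha .$$

The equivalence of (i) and (ii) is [9, Theorem 2.3], and (iii) is our addition. Clearly (i) implies (iii). Section 3 proves (ii) ⇒ (i), and Section 4 proves (iii) ⇒ (ii).

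For large $j$, the sum of $1/(nh(n)^2)$ over $2^j\le n<2^{j+1}$ lies between $\frac12h(2^{j+1})^{-2}$ and $h(2^j)^{-2}$. Hence (ii) is equivalent to
$$K:=\sum_{n\ge1}\frac1{n\,h(n)^2}<\infty ,\tag{3}$$
which is the form used in both sections.

Call $h\in\mathcal H_0$ *achievable* if it satisfies these conditions. Appendix A gives a short proof of the following consequence, which is [9, Corollary 2.4].

**Corollary 2.3.** *For every achievable $h$ there is an achievable $g$ with $g(n)=o(h(n))$.*

## 3 Sufficiency of reciprocal-square summability

### 3.1 The horizon-free schedule

Assume (3). Changing finitely many values of $h$ preserves (3) and affects only the constant in (i). We may therefore assume in this section that $h$ is nondecreasing on all of $\mathbb N_+$. Set
$$\eta_t=\frac{c}{\sqrt{t+1}\;h(t+1)},\qquad c=\min\Bigl\{\frac{h(1)}{2L},\ \frac{R}{\sigma\sqrt{8K}}\Bigr\}.\tag{4}$$
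This schedule is nonincreasing and satisfies
$$0<\eta_t\le\frac1{2L},\qquad 8\sigma^2\sum_{t\ge0}\eta_t^2=8\sigma^2c^2K\le R^2 .\tag{5}$$
For the rest of the section, we run it on an arbitrary instance in $\mathfrak P$.

### 3.2 Core tool: an envelope supermartingale

For $\lambda>0$, define the Moreau envelope
$$F_\lambda(x)=\inf_{y\in\mathcal H}\Bigl\{f(y)-f^*+\frac{\|x-y\|^2}{\lambda}\Bigr\}.\tag{6}$$
By continuity, the infimum may be restricted to a fixed countable dense set. We split each iteration into a gradient step and a noise step:
$$\bar x_t=x_t-\eta_t\nabla f(x_t),\qquad x_{t+1}=\bar x_t-\eta_tZ_t .$$
The next two lemmas treat these steps. Their proofs are in Appendix B.

**Lemma 3.1 (Gradient step).** *For every $t\ge0$ and $\lambda>0$,*
$$\|\bar x_t-x^*\|\le\|x_t-x^*\|,\qquad F_\lambda(\bar x_t)\le F_{\lambda+2\eta_t}(x_t),\qquad \Delta_t\le 2F_{1/L}(x_t).$$

**Lemma 3.2 (Noise step).** *Let $u$ be an $\mathcal F_t$-measurable vector. Let $v>0$ and $d\ge8\sigma^2\eta_t^2$ be constants, and put $w=v+d$. Then*
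$$\mathbb E_t\exp\Bigl(\frac{\|u-\eta_tZ_t\|^2}{w}\Bigr)\le\Bigl(1+\frac dw\Bigr)\exp\Bigl(\frac{\|u\|^2}{v}\Bigr).$$

Together they give a last-iterate bound, which takes the place of the restart inequality of [9].

**Theorem 3.3.** *Let $0\le m<n$, $\delta\in(0,1)$ and $\Lambda=1/L+S_n-S_m$. With probability at least $1-\delta$,*
$$\Delta_n\le\frac{2\|x_m-x^*\|^2}{\Lambda}+16\sigma^2\eta_m\log\frac{L\Lambda}{\delta}.\tag{7}$$

*Proof.* Put $\tau=8\sigma^2\eta_m$. For $m\le t\le n$, define
$$\lambda_t=\frac1L+S_n-S_t,\qquad M_t=\lambda_t\exp\bigl(F_{\lambda_t}(x_t)/\tau\bigr).$$
Fix $t$ with $m\le t<n$ and let $\lambda=\lambda_{t+1}-\eta_t=\lambda_t-2\eta_t$, which is positive by (5). For each fixed $y\in\mathcal H$,
$$F_{\lambda_{t+1}}(x_{t+1})\le f(y)-f^*+\frac{\|\bar x_t-y-\eta_tZ_t\|^2}{\lambda_{t+1}} .$$
Apply Lemma 3.2 with $u=\bar x_t-y$, $v=\tau\lambda$ and $d=\tau\eta_t$. This is allowed because $\eta_t\le\eta_m$. Here $w=\tau\lambda_{t+1}$ and $1+d/w=\lambda_t/\lambda_{t+1}$, so almost surely
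$$\mathbb E_tM_{t+1}\le\lambda_t\exp\Bigl(\frac1\tau\Bigl[f(y)-f^*+\frac{\|\bar x_t-y\|^2}{\lambda}\Bigr]\Bigr).$$
Take the infimum over $y$ in a countable dense set and use Lemma 3.1:
$$\mathbb E_tM_{t+1}\le\lambda_t\exp\bigl(F_\lambda(\bar x_t)/\tau\bigr)\le M_t .$$
Thus $\mathbb E[M_n/M_m]\le1$. By Markov's inequality, $M_n\le M_m/\delta$ with probability at least $1-\delta$. Taking logarithms gives
$$F_{1/L}(x_n)\le F_\Lambda(x_m)+\tau\log(L\Lambda/\delta).$$
The left side is at least $\Delta_n/2$ by Lemma 3.1, and $y=x^*$ in (6) gives $F_\Lambda(x_m)\le\|x_m-x^*\|^2/\Lambda$. ∎

### 3.3 Proof of sufficiency

The same two lemmas bound the distance in (7). We use Ville's inequality [17]: a nonnegative supermartingale $(V_t)$ satisfies $\mathbb P(\sup_tV_t>r)\le\mathbb EV_0/r$ for every $r>0$.

**Lemma 3.4.** *For $\alpha\in(0,1)$, with probability at least $1-\alpha/2$,*
$$\|x_t-x^*\|^2\le2R^2\log(4\mathrm e/\alpha)\qquad\text{for all }t\ge0 .$$

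*Proof.* Let $v_t=R^2+8\sigma^2Q_t$, which is at most $2R^2$ by (5), and set
$$V_t=\frac{R^2}{v_t}\exp\Bigl(\frac{\|x_t-x^*\|^2}{v_t}\Bigr).$$
Apply Lemma 3.2 with $u=\bar x_t-x^*$, $v=v_t$ and $w=v_{t+1}$. Since $1+d/w\le w/v$ and $\|u\|\le\|x_t-x^*\|$, we get $\mathbb E_tV_{t+1}\le V_t$. Also $V_0\le\mathrm e$. Hence $\sup_tV_t\le2\mathrm e/\alpha$ with probability at least $1-\alpha/2$, which gives the claim. ∎

**Theorem 3.5 (Sufficiency part of Theorem 2.2).** *Let $h$ be positive and nondecreasing and satisfy (3). Let $\alpha\in(0,1)$ and $\ell=3+\log(16/\alpha)$. On every instance in $\mathfrak P$, the schedule (4) satisfies, with probability at least $1-\alpha$,*
$$\Delta_n\le R^2\ell\,\min\Bigl\{L,\ \frac{11}{c}\cdot\frac{h(n)}{\sqrt n}\Bigr\}\qquad\text{for all }n\ge1 .$$
*In particular, (i) holds with $C=R^2\ell\max\{L,11/c\}$.*

*Proof.* For each $n\ge1$, apply Theorem 3.3 with $m=\lfloor n/2\rfloor$ and $\delta_n=\alpha/(2n(n+1))$. These failure probabilities sum to $\alpha/2$. By Lemma 3.4, there is an event of probability at least $1-\alpha$ on which all these bounds hold and $\sup_t\|x_t-x^*\|^2\le2R^2\ell$. We work on this event. Smoothness gives $\Delta_n\le\frac L2\|x_n-x^*\|^2\le LR^2\ell$.

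For the other bound, fix $n$ and let $k=m+1$, so that $k\le n\le2k-1$. Since the stepsizes are nonincreasing and at most $1/(2L)$,
$$\Lambda\ge\frac n2\,\eta_{n-1}=\frac{c\sqrt n}{2h(n)},\qquad L\Lambda\le n+1\le2k .$$
Since $h$ is nondecreasing, (3) gives
$$\max\{1,\log k\}\le\sum_{i=1}^k\frac1i\le h(k)^2\sum_{i=1}^k\frac1{i\,h(i)^2}\le Kh(k)^2 .$$
Therefore $\log(L\Lambda/\delta_n)\le\log(16k^3/\alpha)\le\ell Kh(k)^2$. Substituting into (7),
$$\Delta_n\le\frac{8R^2\ell}{c}\cdot\frac{h(n)}{\sqrt n}+16\sigma^2cK\ell\,\frac{h(k)}{\sqrt k}\le(8+2\sqrt2)\,\frac{R^2\ell}{c}\cdot\frac{h(n)}{\sqrt n}.$$
The last step uses $8\sigma^2c^2K\le R^2$, $h(k)\le h(n)$ and $k\ge n/2$. Finally, $8+2\sqrt2<11$. ∎

## 4 Necessity of reciprocal-square summability

**Theorem 4.1 (Necessity part of Theorem 2.2).** *Fix $\alpha\in(0,1)$ and any schedule $\eta$, which may depend on $\alpha$. Suppose that the numbers $b_n$ satisfy*
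$$\mathbb P^\eta_{\mathcal P}(\Delta_n\le b_n)\ge1-\alpha\qquad\text{for every }n\ge1\text{ and }\mathcal P\in\mathfrak P.\tag{8}$$
*Then every $b_n$ is positive and $\sum_{n\ge1}(nb_n)^{-2}<\infty$. In particular, if $b_n\le Bh(n)/\sqrt n$ for some $B$ and all large $n$, then (3) holds.*

Every time-uniform boundary satisfies (8), so this contains [9, Theorem 4.1].

### 4.1 Fixed-horizon analysis

**Lemma 4.2.** *Under (8), there is $\kappa=\kappa(\alpha,R,\sigma)>0$ such that*
$$b_n\ge\kappa\,\frac{1+Q_n}{2S_n+1/L}\qquad\text{for all }n\ge1 .$$

The proof, in Appendix C.1, tests (8) on a one-dimensional quadratic, once without noise and once with Gaussian noise. As in the fixed-horizon lemmas of [9], the objective depends on $n$. This is permitted because (8) is uniform over the class.

### 4.2 Reciprocal-square summability

What remains is a fact about sequences. Hardy's inequality [4, Theorem 326] states that, for $a_t\ge0$,
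$$\sum_{n\ge1}\Bigl(\frac1n\sum_{t<n}a_t\Bigr)^2\le4\sum_{t\ge0}a_t^2 .\tag{9}$$
Its short classical proof is recalled in Appendix C.2.

**Lemma 4.3.** *Every schedule satisfies*
$$\sum_{n\ge1}\Bigl(\frac{S_n}{n(1+Q_n)}\Bigr)^2\le4 .$$

*Proof.* Let $a_t=\eta_t/(1+Q_{t+1})$. As in the Abel–Dini test [13], the squares are bounded by a telescoping series:
$$a_t^2=\frac{Q_{t+1}-Q_t}{(1+Q_{t+1})^2}\le\frac1{1+Q_t}-\frac1{1+Q_{t+1}} .$$
Hence $\sum_ta_t^2\le1$. Since $Q_{t+1}\le Q_n$ for $t<n$, we have $S_n/(1+Q_n)\le\sum_{t<n}a_t$. Now apply (9). ∎

*Proof of Theorem 4.1.* By Lemma 4.2, $b_n>0$ and
$$\frac{\kappa}{nb_n}\le\frac{2S_n}{n(1+Q_n)}+\frac1{Ln}.$$
Both terms on the right are square-summable, the first by Lemma 4.3. Thus $\sum_n(nb_n)^{-2}<\infty$. If $b_n\le Bh(n)/\sqrt n$, then $1/(nh(n)^2)\le B^2(nb_n)^{-2}$, and (3) follows. ∎

This completes the proof of Theorem 2.2.

**Remark 4.4.** The frontier is the same in expectation. If a schedule satisfies $\sup_{\mathcal P}\mathbb E\Delta_n\le Ch(n)/\sqrt n$ for all $n$, then Markov's inequality gives (iii). Conversely, under (ii), Theorem 3.5 shows that $\sup_n\sqrt n\,\Delta_n/h(n)$ has an exponential tail, uniformly over $\mathfrak P$. Its mean is therefore uniformly bounded.

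## 5 Conclusion

The frontier of Li, Chen and Wang follows from two one-step inequalities in one direction, and from quadratics and Hardy's inequality in the other. The proof also locates the source of the overhead. It is already forced by using one schedule for all horizons over the whole class. Requiring the bounds to hold on a single event excludes no further profile. Our necessity argument chooses the curvature as a function of $S_n$, so it does not settle the question raised in [9] about adaptive or randomized stepsizes.

## AI use statement

The arguments and text of this paper were produced by an AI language model. Ideas taken from earlier work are credited in Section 1.2 and where they are used.

## Reproducibility statement

Every proof appears in the main text or in the appendices below. None relies on computation, and none has been formally verified.

## Appendix A. Deferred proof from Section 2

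*Proof of Corollary 2.3.* By (ii) and dominated convergence, choose $\varepsilon_k>0$ with $\sum_j\min\{h(2^j)^{-2},\varepsilon_k\}\le2^{-k}$ and $\varepsilon_k\le2^{-k}$. Define $g>0$ by
$$g(n)^{-2}=\sum_{k\ge1}\min\{h(n)^{-2},\varepsilon_k\}.$$
Then $g$ is eventually nondecreasing and $\sum_jg(2^j)^{-2}\le1$. Condition (ii) and eventual monotonicity force $h(n)\to\infty$, so
$$\frac{h(n)^2}{g(n)^2}=\sum_{k\ge1}\min\{1,\varepsilon_kh(n)^2\}\to\infty .$$
Thus $g=o(h)$ and $g\in\mathcal H_0$, and $g$ is achievable by Theorem 2.2. ∎

## Appendix B. Proofs for sufficiency

### B.1 The gradient step

*Proof of Lemma 3.1.* Drop the index $t$ and let $g=\nabla f(x)$. Smoothness with $\eta\le1/L$, followed by convexity, gives for every $y$
$$f(\bar x)\le f(x)-\frac\eta2\|g\|^2\le f(y)+\langle g,x-y\rangle-\frac\eta2\|g\|^2 .$$
Multiplying by $2\eta$, we obtain
$$2\eta\bigl(f(\bar x)-f(y)\bigr)+\|\bar x-y\|^2\le\|x-y\|^2 .\tag{10}$$
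The choice $y=x^*$ proves the first claim.

For the second, let $\lambda'=\lambda+2\eta$ and $z=(\lambda y+2\eta\bar x)/\lambda'$, so that $\bar x-z=(\lambda/\lambda')(\bar x-y)$. By convexity, $\lambda\le\lambda'$ and (10),
$$f(z)+\frac{\|\bar x-z\|^2}{\lambda}\le f(y)+\frac{2\eta\bigl(f(\bar x)-f(y)\bigr)+\|\bar x-y\|^2}{\lambda'}\le f(y)+\frac{\|x-y\|^2}{\lambda'} .$$
Subtract $f^*$ and take the infimum over $y$.

For the third, $f^*\le f(x-g/L)\le f(x)-\|g\|^2/(2L)$. Hence, by convexity,
$$F_{1/L}(x)\ge\Delta+\inf_y\bigl\{\langle g,y-x\rangle+L\|y-x\|^2\bigr\}=\Delta-\frac{\|g\|^2}{4L}\ge\frac\Delta2 .\qquad∎$$

### B.2 The noise step

*Proof of Lemma 3.2.* Let $W=Z_t/\sigma$. For $\mathcal F_t$-measurable $\theta\in[0,1]$ and $a\in\mathcal H$,
$$\mathbb E_t\,\mathrm e^{\theta\|W\|^2}\le\mathrm e^{\theta},\qquad \mathbb E_t\,\mathrm e^{\langle a,W\rangle}\le\mathrm e^{\|a\|^2}.\tag{11}$$
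The first bound is Jensen's inequality, and the second follows from it in two cases.

- On $\{\|a\|\le1\}$, use $\mathrm e^r\le r+\mathrm e^{r^2}$ and $\mathbb E_tW=0$, and take $\theta=\|a\|^2$.
- On $\{\|a\|>1\}$, use $\langle a,W\rangle\le\frac12\|a\|^2+\frac12\|W\|^2$, and take $\theta=\frac12$.

Put $s=\sigma\eta_t$, so that $8s^2\le d<w$. Expand the square, then apply the Cauchy–Schwarz inequality and (11):
$$
\begin{aligned}
\mathbb E_t\,\mathrm e^{\|u-sW\|^2/w}
&\le \mathrm e^{\|u\|^2/w}\Bigl(\mathbb E_t\,\mathrm e^{-4s\langle u,W\rangle/w}\Bigr)^{1/2}\Bigl(\mathbb E_t\,\mathrm e^{2s^2\|W\|^2/w}\Bigr)^{1/2}\\
&\le\exp\Bigl(\Bigl(\frac1w+\frac{8s^2}{w^2}\Bigr)\|u\|^2+\frac{s^2}{w}\Bigr).
\end{aligned}
$$
The coefficient of $\|u\|^2$ is at most $(w+d)/w^2\le1/(w-d)=1/v$. Also $\mathrm e^{s^2/w}\le\mathrm e^{d/(8w)}\le1+d/w$, because $0\le d/w\le1$. ∎

## Appendix C. Proofs for necessity

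### C.1 Quadratic instances

*Proof of Lemma 4.2.* Fix $n$. Let $\mu=1/(2S_n+1/L)\le L$ and $f(x)=\mu x^2/2$ on $\mathbb R$. Unrolling (1) gives
$$x_n=\pi_0x_0-\sum_{t<n}\pi_{t+1}\eta_tZ_t,\qquad \pi_t=\prod_{i=t}^{n-1}(1-\mu\eta_i).$$
Every factor lies in $[0,1]$, so $\pi_t\ge1-\mu S_n\ge\frac12$.

First take $x_0=R$ and $Z_t=0$. Then $\Delta_n\ge\mu R^2/8$ surely, so (8) gives $b_n\ge\mu R^2/8$.

Next take $x_0=0$ and independent $Z_t\sim\mathcal N(0,\sigma^2/4)$. This oracle is admissible, since $\mathbb E\,\mathrm e^{Z_t^2/\sigma^2}=\sqrt2$. Now $x_n$ is a centered Gaussian with variance at least $\sigma^2Q_n/16$. Let $z_\alpha>0$ be the $(1-\alpha)$-quantile of the absolute value of a standard Gaussian. Then (8) gives $b_n\ge\mu z_\alpha^2\sigma^2Q_n/32$.

Averaging the two bounds proves the lemma with $\kappa=\min\{R^2/16,\ z_\alpha^2\sigma^2/64\}$. ∎

### C.2 Hardy's inequality

*Proof of (9).* We follow Elliott's argument, as given in [4]. Let $A_0=0$ and $A_n=\frac1n\sum_{t<n}a_t$. Since $a_{n-1}=nA_n-(n-1)A_{n-1}$,
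$$2a_{n-1}A_n-A_n^2=nA_n^2-(n-1)A_{n-1}^2+(n-1)(A_n-A_{n-1})^2 .$$
The sum of the right side over $1\le n\le N$ is at least $NA_N^2\ge0$. Hence
$$\sum_{n=1}^NA_n^2\le2\sum_{n=1}^Na_{n-1}A_n\le2\Bigl(\sum_{t<N}a_t^2\Bigr)^{1/2}\Bigl(\sum_{n=1}^NA_n^2\Bigr)^{1/2}.$$
Thus $\sum_{n\le N}A_n^2\le4\sum_{t<N}a_t^2$. Letting $N\to\infty$ gives (9). ∎
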